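# The Number of Solutions of a System of Finite-Valued Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the solutions of the system of multivalued mixed variational inequalities of Li and Li, under their strong monotonicity and Lipschitz assumptions, when the two multivalued mappings take at most $p$ and $q$ values at each point. Let $\lambda\in(0,1)$ be the coupling ratio of the system, and let $N_\lambda(p,q)$ be the largest number of solutions over all Hilbert spaces. For $p\ge q$ and $p\ge2$, we determine $\log N_\lambda(p,q)$ up to factors depending only on $\lambda$. Its order is $p$ for $\lambda<1/2$, it is $p+q\log q$ for $1/2\le\lambda<1/\sqrt2$, and it is $p\log p$ for $1/\sqrt2\le\lambda<1$. For $\lambda<1/16$ the maximum is exactly $2^{p+q-2}$. When $q=1$, this formula holds for all $\lambda<1/3$, and $1/3$ cannot be increased.

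## 1. Introduction

Mixed variational inequalities go back to Lescarret [1] and Browder [2]. They describe equilibria with nonsmooth convex costs, such as the market equilibria of Konnov and Volotskaya [3]. When an equilibrium is not unique, a basic question is how many there can be.

Chang et al. [4] and Petrot [5] studied coupled pairs of variational inequalities with single-valued data. Li and Li [6] coupled two mixed inequalities through multivalued mappings $E$ and $F$. With the generalized $f$-projection of Wu and Huang [7] and the selection method of Nadler [8], they proved existence in general and uniqueness when $E$ and $F$ are the identity. We ask what remains of uniqueness when $E$ and $F$ take at most $p$ and $q$ values.

The closest earlier work concerns the fixed point set of a single multivalued contraction. Its relation to the values of the mapping was examined by Schirmer [9] and Nadler [10]. Saint Raymond [11] proved that it is compact when the values are compact. For finite values the fixed points are easily seen to be isolated, so we claim no novelty for mere finiteness. More recently, Vlatakis-Gkaragkounis and Xiong [12] determined the complexity of finding one approximate fixed point. We know of no earlier determination of how the number of fixed points grows with the number of values, even for one mapping.

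In this paper we determine that growth for the system of [6]. It is governed by a coupling ratio $\lambda$, defined in (4), and the existence theorem of [6] applies exactly when $\lambda<1$. For $p\ge q$ and $p\ge2$, the largest number of solutions over all Hilbert spaces satisfies

$$
\log N_\lambda(p,q)\asymp
\begin{cases}
p, & 0<\lambda<1/2,\\
p+q\log q, & 1/2\le\lambda<1/\sqrt2,\\
p\log p, & 1/\sqrt2\le\lambda<1.
\end{cases}\tag{1}
$$

Here $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $\lambda$. Thus factorial growth begins at $\lambda=1/2$ if both mappings have many values, but only at $\lambda=1/\sqrt2$ if one has boundedly many. We also prove that $N_\lambda(p,q)=2^{p+q-2}$ for $\lambda<1/16$. In particular, the natural guess $pq$ fails for $p\ge3$, however weak the coupling is.

Several familiar ideas enter the proofs. The upper bounds take the form of Kraft's inequality for prefix codes [13]. We use a hierarchy of nets, as in [14], and the fact from $k$-means clustering that centering at a suitable data point at most doubles a sum of squares [15]. The examples use Kirszbraun's theorem [16].

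## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $f:K\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We write $\#C$ for the cardinality of a set $C$ and $d_H$ for the Hausdorff distance.

**Definition 1** (see [7]). For $\rho>0$, the generalized $f$-projection $P_K^{f,\rho}x$ is the minimizer over $z\in K$ of $\|x-z\|^2+2\rho f(z)$.

**Lemma 2** (see [6, Lemmas 2 and 3]). *The mapping $P_K^{f,\rho}$ is well defined and nonexpansive. A point $x^*\in K$ equals $P_K^{f,\rho}x$ if and only if $\langle x^*-x,z-x^*\rangle+\rho f(z)-\rho f(x^*)\ge0$ for all $z\in K$.*

**Lemma 3** (see [16]). *Every $k$-Lipschitz mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a $k$-Lipschitz extension to $\mathbb R^d$.*

The next lemma follows by expanding squares.

**Lemma 4.** *If $w_1,\dots,w_n\in H$ have mean $\bar w$, then for every $z\in H$,*

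$$
\begin{aligned}
\sum_i\|w_i-z\|^2&=\sum_i\|w_i-\bar w\|^2+n\|z-\bar w\|^2,\\
\sum_i\|w_i-\bar w\|^2&=\frac1{2n}\sum_{i,j}\|w_i-w_j\|^2.
\end{aligned}\tag{2}
$$

**Definition 5.** A mapping $G:H\to H$ is $\mu$-*strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. A multivalued mapping $E$ on $H$ is $\xi$-*Lipschitz* if $d_H(E(x),E(y))\le\xi\|x-y\|$ for all $x,y$. It is *finite-valued* if every $E(x)$ is nonempty and finite.

## 3. The Finite-Valued Mixed Variational Inequality System

Let $S,T:H\times H\to H$ and $E,F:H\to2^H$. The problem of [6] is to find $x,y\in K$, $u\in E(x)$ and $v\in F(y)$ such that

$$
\begin{aligned}
\langle S(x,v),z-x\rangle+f(z)-f(x)&\ge0\quad\forall z\in K,\\
\langle T(y,u),z-y\rangle+f(z)-f(y)&\ge0\quad\forall z\in K.
\end{aligned}\tag{3}
$$

A *solution* is a quadruple $(x,y,u,v)$. We always assume the following, with all constants positive.

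- $S$ is $\mu_1$-strongly monotone and $L_1$-Lipschitz in its first variable, and $\tau_1$-Lipschitz in its second.
- $T$ has the same properties with constants $\mu_2,L_2,\tau_2$.
- $E$ and $F$ are finite-valued, and are $\xi_1$- and $\xi_2$-Lipschitz, respectively.

The *coupling ratio* is

$$
\lambda=\frac{\tau_1\tau_2\xi_1\xi_2}{\mu_1\mu_2}.\tag{4}
$$

Put $\theta_i=(1-2\rho_i\mu_i+\rho_i^2L_i^2)^{1/2}$. Relaxation parameters satisfying the hypotheses of [6, Theorem 11] exist exactly when $\theta_1,\theta_2<1$ and $\rho_1\rho_2\tau_1\tau_2\xi_1\xi_2<(1-\theta_1)(1-\theta_2)$. The quotient $(1-\theta_i)/\rho_i$ is at most $\mu_i$ and tends to $\mu_i$ as $\rho_i\to0$. Hence those hypotheses can be met if and only if $\lambda<1$.

**Definition 6.** For $0<\lambda<1$ and integers $p,q\ge1$, let $N_\lambda(p,q)$ be the supremum of the number of solutions of (3), over all Hilbert spaces and all data with coupling ratio $\lambda$ such that $\#E(x)\le p$ and $\#F(x)\le q$ for every $x\in H$.

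This quantity is symmetric in $p$ and $q$. To study it, we first eliminate $x$ and $y$. From now on, $\kappa=\sqrt\lambda$.

**Lemma 7.** *There are finite-valued $\kappa$-Lipschitz mappings $A,B$ on $H$ such that the solutions of (3) correspond bijectively to the points of*

$$
Z=\{s=(u_s,v_s)\in H\times H:\ u_s\in A(v_s),\ v_s\in B(u_s)\}.\tag{5}
$$

*At corresponding points, $\#A(v_s)=\#E(x)$ and $\#B(u_s)=\#F(y)$. Uniform bounds on $\#E$ and $\#F$ also hold for $\#A$ and $\#B$. Conversely, every pair of finite-valued $\kappa$-Lipschitz mappings arises from a system with coupling ratio $\kappa^2$.*

*Proof.* Fix $v$ and put $\rho=\mu_1/L_1^2$. By Lemma 2, the mapping $x\mapsto P_K^{f,\rho}(x-\rho S(x,v))$ is a contraction, and its fixed point $X(v)$ is the unique solution of the first inequality in (3). Test the inequalities for $x=X(v)$ and $x'=X(v')$ against each other and add them. This gives

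$$
\mu_1\|x-x'\|^2\le\langle S(x',v')-S(x',v),x-x'\rangle\le\tau_1\|v-v'\|\,\|x-x'\|.
$$

So $E\circ X$ is Lipschitz with constant $k_1=\xi_1\tau_1/\mu_1$. Likewise, the second inequality has a unique solution $Y(u)$, and $F\circ Y$ is Lipschitz with constant $k_2=\xi_2\tau_2/\mu_2$.

Put $\sigma=\sqrt{k_2/k_1}$, $A(v)=\sigma E(X(v))$ and $B(u)=F(Y(u/\sigma))$. Both mappings are $\kappa$-Lipschitz, and $(x,y,u,v)\mapsto(\sigma u,v)$ is the required bijection.

For the converse, take $K=H$, $f=0$, $S(x,v)=x-v$, $T(y,u)=y-u$, $E=A$ and $F=B$. $\square$

For $s,t\in Z$, fix a point $a_s(t)\in A(v_s)$ nearest to $u_t$ and a point $b_s(t)\in B(u_s)$ nearest to $v_t$. Since $u_t\in A(v_t)$ and $v_t\in B(u_t)$,

$$
\|a_s(t)-u_t\|\le\kappa\|v_s-v_t\|,\qquad
\|b_s(t)-v_t\|\le\kappa\|u_s-u_t\|.\tag{6}
$$

We now give a construction of systems with many solutions.

**Definition 8.** Fix $0<k<1$. An $(N,p)$-*family* consists of $N$ mappings $\varphi_1,\dots,\varphi_N:\mathbb R^d\to\mathbb R^d$ such that:

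(i) each is $k$-Lipschitz and vanishes outside a bounded set;

(ii) their fixed points are distinct;

(iii) the set $\Phi(x)=\{\varphi_1(x),\dots,\varphi_N(x)\}$ has at most $p$ elements for every $x$.

The mapping $\Phi$ is then $k$-Lipschitz and has $N$ fixed points. The zero mapping forms a $(1,1)$-family.

**Lemma 9.** *Let $z_1,\dots,z_m\in\mathbb R^d$ be distinct, with $m\le p$. Suppose that points $w_{ij}\in\mathbb R^d$, $1\le i,j\le m$, satisfy*

$$
w_{jj}=z_j,\qquad \|w_{ij}-w_{i'j}\|<k\|z_i-z_{i'}\|\quad(i\ne i').\tag{7}
$$

*Put $d_i=\#\{w_{ij}:j\ne i\}$. If an $(N_i,p-d_i)$-family exists for each $i$, then an $(N_1+\dots+N_m,p)$-family exists.*

*Proof.* Let $D_i$ be the open ball of radius $\delta$ about $z_i$. Take $\delta$ small and $R$ large. Then the balls are disjoint, and by (7) the mapping that equals $w_{ij}$ on each $D_i$ and $0$ on $\{\|x\|\ge R\}$ is $k$-Lipschitz. Extend it by Lemma 3 to $\psi_j:\mathbb R^d\to\mathbb R^d$.

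For each $j$ and each member $\varphi$ of the $j$th family, define

$$
\psi_{j,\varphi}(x)=\psi_j(x)+\varepsilon\varphi\big((x-z_j)/\varepsilon\big).
$$

Choose $\varepsilon>0$ so small that the last term always vanishes for $\|x-z_j\|\ge\delta/2$. Since $\psi_j$ is constant on $D_j$, the new mapping is locally $k$-Lipschitz, hence $k$-Lipschitz. It also vanishes outside a bounded set.

If $w$ is the fixed point of $\varphi$ and $\varepsilon$ is small enough, then $z_j+\varepsilon w$ lies in $D_j$ and is fixed by $\psi_{j,\varphi}$. These fixed points are all distinct.

At a point of $D_i$, the mappings with $j=i$ take at most $p-d_i$ values, and the others take $d_i$ values. At a point outside all the balls, at most $m\le p$ values occur. $\square$

## 4. Multiplicity Theorems

We first prove the lower bounds, then the exact result for weak coupling, and finally the upper bounds needed for (1). Let $P_1=1$, $P_2=2$, $P_n=2P_{n-1}+P_{n-2}$ be the Pell numbers.

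**Theorem 10.** *Let $0<\lambda<1$ and $p\ge q\ge1$. Then:*

(i) $N_\lambda(p,q)\ge2^{p+q-2}$;

(ii) $N_\lambda(p,q)\ge P_pP_q$ *if* $\lambda>1/3$;

(iii) $N_\lambda(p,q)\ge q!$ *if* $\lambda\ge1/2$;

(iv) $N_\lambda(p,q)\ge p!\,q!$ *if* $\lambda\ge1/\sqrt2$.

*Proof.* We work in $\mathbb R^p$ and apply Lemma 9 inductively in $n\le p$ to three configurations.

*Two points.* Take $m=2$ and $w_{ij}=z_j$. Then (7) holds for every $k>0$, and $d_1=d_2=1$. We obtain $(2^{n-1},n)$-families.

*Three collinear points.* On a coordinate axis, take $(z_1,z_2,z_3)=(-1,0,1)$ and

$$
w_{i1}=\frac{z_i-2}3,\qquad w_{i2}=-\frac{z_i}3,\qquad w_{i3}=\frac{z_i+2}3.
$$

Then (7) holds for $k>1/3$, and $(d_1,d_2,d_3)=(1,2,1)$. Starting from the families above with $n=1,2$, we obtain $(P_n,n)$-families.

*A simplex.* Take $m=n\ge2$ and let $z_1,\dots,z_n$ be orthonormal. For $i\ne j$, put $w_{ij}=\frac1{n-1}\sum_{l\ne i}z_l$. Whenever the indices shown are distinct,

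$$
\|w_{ij}-w_{jj}\|^2=\frac{n-2}{n-1}<1,\qquad
\|w_{ij}-w_{i'j}\|^2=\frac2{(n-1)^2}<1.
$$

The second case occurs only for $n\ge3$. Thus (7) holds for $k\ge1/\sqrt2$, and every $d_i$ equals $1$. We obtain $(n!,n)$-families.

Now let $\Phi$ and $\Psi$ come from an $(N,p)$-family and an $(N',q)$-family with $k=\lambda$. On $H=\mathbb R^p\times\mathbb R^p$ put

$$
A(v',v'')=\Phi(v'/\kappa)\times\{\kappa v''\},\qquad
B(u',u'')=\{\kappa u'\}\times\Psi(u''/\kappa).
$$

These mappings are $\kappa$-Lipschitz and take at most $p$ and $q$ values. The conditions in (5) become

$$
v'=\kappa u',\qquad u''=\kappa v'',\qquad u'\in\Phi(u'),\qquad v''\in\Psi(v'').
$$

Hence $\#Z=NN'$, and Lemma 7 gives (i), (ii) and (iv).

For (iii), take a $(q!,q)$-family with $k=\kappa\ge1/\sqrt2$ and put $A=B=\Phi$. Each fixed point $w$ of $\Phi$ gives a point $(w,w)\in Z$. $\square$

**Theorem 11.** *Suppose that $\lambda<1/16$, or that $F$ is single-valued and $\lambda<1/3$. Then*

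$$
\sum_{(x,y,u,v)}2^{\,2-\#E(x)-\#F(y)}\le1,\tag{8}
$$

*where the sum runs over all solutions of (3). Consequently,*

$$
N_\lambda(p,q)=2^{p+q-2}\quad(\lambda<1/16),\qquad
N_\lambda(p,1)=2^{p-1}\quad(\lambda<1/3).\tag{9}
$$

*Both equalities fail when $1/3<\lambda<1$ and $p\ge3$.*

*Proof.* For a nonempty finite set $W\subset Z$ and $s\in W$, put

$$
n_s(W)=\#a_s(W)+\#b_s(W)-2.
$$

This number is nondecreasing in $W$ and is at most $\#A(v_s)+\#B(u_s)-2$. For (8), it therefore suffices to show that

$$
\sum_{s\in W}2^{-n_s(W)}\le1.\tag{10}
$$

We use induction on $\#W$. The case $\#W=1$ is clear, so let $\#W\ge2$.

Suppose first that $\lambda<1/16$, so that $\kappa<1/4$. Let $D>0$ be the largest of the numbers $\|u_s-u_t\|$ and $\|v_s-v_t\|$ with $s,t\in W$. By symmetry, assume that $D=\|u_{t_1}-u_{t_2}\|$. The sets

$$
W_i=\{s\in W:\|u_s-u_{t_i}\|\ge D/2\},\qquad i=1,2,
$$

are nonempty proper subsets of $W$, and they cover $W$. For $s,t\in W_i$, (6) gives

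$$
\|a_s(t)-a_s(t_i)\|\ge D/2-2\kappa D>0.
$$

Thus $a_s(t_i)\notin a_s(W_i)$, and so $n_s(W)\ge n_s(W_i)+1$. By induction, each $W_i$ contributes at most $1/2$ to the sum in (10).

Suppose next that $F$ is single-valued and $\lambda<1/3$. Then $\|v_s-v_t\|\le\kappa\|u_s-u_t\|$ on $Z$. Hence the points $u_s$ are distinct, and $\|a_s(t)-u_t\|\le\lambda\|u_s-u_t\|$.

Choose distinct $s,t\in W$ minimizing $\delta=\|u_s-u_t\|$, labelled so that $n_s(W)\le n_t(W)$. If $a_s(t')=a_s(t)$ for some $t'\in W\setminus\{t\}$, then

$$
\|u_t-u_{t'}\|\le\lambda\big(\delta+\|u_s-u_{t'}\|\big)\le\lambda\big(2\delta+\|u_t-u_{t'}\|\big).
$$

This gives $\|u_t-u_{t'}\|\le2\lambda\delta/(1-\lambda)<\delta$, a contradiction. Therefore $n_s(W\setminus\{t\})\le n_s(W)-1$, and

$$
2^{-n_s(W)}+2^{-n_t(W)}\le2^{-n_s(W\setminus\{t\})}.
$$

The other terms do not decrease when $t$ is removed, so (10) follows by induction.

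Formula (9) follows from (8) and Theorem 10(i). The last assertion follows from Theorem 10(ii) and symmetry, because $P_n\ge2^{n-1}$ with strict inequality for $n\ge3$. $\square$

**Theorem 12.** *Let $g,h\ge2$ be integers, and assume one of the following:*

(a) $\lambda<1/2$ *and* $g=h=2$;

(b) $\lambda<1/\sqrt2$, $g=2$, *and* $\#F\le h$ *on* $H$;

(c) $\lambda<1$, *and* $\#E\le g$ *and* $\#F\le h$ *on* $H$.

*Then there is $c>0$, depending only on $\lambda$ and the case, such that*

$$
\sum_{(x,y,u,v)}\Big(g^{\#E(x)-1}\,h^{\#F(y)-1}\Big)^{-c}\le1,\tag{11}
$$

*where the sum runs over all solutions of (3).*

*Proof.* In cases (a), (b) and (c), let $(c_1,c_2)$ be $(\sqrt2,\sqrt2)$, $(\sqrt2,1)$ and $(1,1)$, respectively. In each case $\gamma=c_1c_2\lambda<1$. Put $\eta=(1-\gamma)/30$, and let $J$ be the least integer with $\gamma^{J-1}\le1/40$.

For $s\in Z$ and $r>0$, we count the values that lie at scale $r$:

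$$
\begin{aligned}
\alpha_s(r)&=\#\{a\in A(v_s):\eta r<\|a-u_s\|\le8r\},\\
\beta_s(r)&=\#\{b\in B(u_s):\eta r<\|b-v_s\|\le8r\}.
\end{aligned}\tag{12}
$$

Let $A_s$ consist of $u_s$ and the points counted by $\alpha_s(r)$. Let $B_s$ consist of $v_s$ and the points counted by $\beta_s(r)$.

Call a nonempty finite set $W\subset Z$ an $r$-*cluster* if the distance between any two distinct points of $W$, in the Hilbert norm of $H\times H$, lies in $[r,4r]$. For $s,t$ in an $r$-cluster, (6) gives $\|a_s(t)-u_s\|\le8r$. Thus $a_s(t)$ either belongs to $A_s$ or lies within $\eta r$ of $u_s$. The same reasoning applies to $b_s(t)$, so

$$
\begin{aligned}
\operatorname{dist}(u_t,A_s)&\le\kappa\|v_t-v_s\|+\eta r,\\
\operatorname{dist}(v_t,B_s)&\le\kappa\|u_t-u_s\|+\eta r.
\end{aligned}\tag{13}
$$

*Step 1. If $W$ is an $r$-cluster on which $\alpha_s(r)=\alpha$ and $\beta_s(r)=\beta$ are constant, then*

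$$
\#W\le2(g^\alpha h^\beta)^J.\tag{14}
$$

For a partition $\mathcal P$ of $W$, let $\bar u_C$ and $\bar v_C$ denote the means over a cell $C$. Put

$$
U(\mathcal P)=\bigg(\frac1{\#W}\sum_{C\in\mathcal P}\sum_{t\in C}\|u_t-\bar u_C\|^2\bigg)^{1/2},
$$

and define $V(\mathcal P)$ in the same way with $v$ in place of $u$. By (2), replacing the means by other points cannot decrease these expressions. In particular, refining a partition does not increase $U$ or $V$.

We claim that every $\mathcal P$ has a refinement $\mathcal P'$ with

$$
\#\mathcal P'\le g^\alpha\,\#\mathcal P,\qquad
U(\mathcal P')\le c_1\kappa V(\mathcal P)+\eta r.\tag{15}
$$

There are three possibilities.

- *$c_1=\sqrt2$.* In each cell $C$, choose $s$ minimizing $\|v_s-\bar v_C\|$. By (2),
$$
\sum_{t\in C}\|v_t-v_s\|^2\le2\sum_{t\in C}\|v_t-\bar v_C\|^2.
$$
Split $C$ by assigning each $t$ to a point of $A_s$ nearest to $u_t$. There are at most $1+\alpha\le2^\alpha$ parts, and (15) follows from (13) and Minkowski's inequality.

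- *$c_1=1$ and $\alpha\ge1$.* Split $C$ in the same way, using $A(\bar v_C)$ in place of $A_s$. There are at most $g\le g^\alpha$ parts. Now (15) follows from $\operatorname{dist}(u_t,A(\bar v_C))\le\kappa\|v_t-\bar v_C\|$.

- *$c_1=1$ and $\alpha=0$.* Here (13) gives $\|u_t-u_s\|\le\kappa\|v_t-v_s\|+\eta r$ for all $s,t\in W$. The second identity in (2) and Minkowski's inequality give (15) with $\mathcal P'=\mathcal P$.

Exchanging the roles of $A$ and $B$, we can refine $\mathcal P'$ to a partition $\mathcal P''$ with $\#\mathcal P''\le h^\beta\,\#\mathcal P'$ and $V(\mathcal P'')\le c_2\kappa U(\mathcal P')+\eta r$.

Start from $\mathcal P_0=\{W\}$ and repeat this pair of refinements. We obtain partitions with $\#\mathcal P_i\le(g^\alpha h^\beta)^i$ and

$$
V(\mathcal P_{i+1})\le\gamma V(\mathcal P_i)+3\eta r,\qquad
U(\mathcal P_{i+1})\le\sqrt2\,V(\mathcal P_i)+\eta r.
$$

Since $V(\mathcal P_0)\le4r$, it follows that $V(\mathcal P_i)\le4\gamma^ir+r/10$. Hence $V(\mathcal P_{J-1})$ and $V(\mathcal P_J)$ are at most $r/5$, and $U(\mathcal P_J)\le r/3$.

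Distinct points of $W$ are at least $r$ apart. The second identity in (2) therefore gives

$$
\frac{r^2}4\ge U(\mathcal P_J)^2+V(\mathcal P_J)^2
\ge\frac1{\#W}\sum_{C\in\mathcal P_J}\frac{(\#C-1)r^2}2
=\frac{r^2}2\Big(1-\frac{\#\mathcal P_J}{\#W}\Big).
$$

Thus $\#W\le2\,\#\mathcal P_J$, which proves (14).

*Step 2. Put $\omega_s(r)=(g^{\alpha_s(r)}h^{\beta_s(r)})^{-(J+3)}$. Every $r$-cluster $W$ satisfies*

$$
\sum_{s\in W}\omega_s(r)\le1.\tag{16}
$$

This is clear if $\#W=1$, so let $\#W\ge2$. Suppose that $\alpha_s(r)=\beta_s(r)=0$ for some $s\in W$. Choose $t\in W\setminus\{s\}$ and put

$$
D=\max\{\|u_t-u_s\|,\|v_t-v_s\|\}\ge r/\sqrt2.
$$

By (13), $(1-\kappa)D\le\eta r$. But $\eta\le(1-\kappa^2)/30\le(1-\kappa)/15$, so $D\le r/15$, a contradiction.

Now group the points of $W$ according to the pair $(\alpha_s(r),\beta_s(r))$, and apply (14) to each group. This gives

$$
\sum_{s\in W}\omega_s(r)\le2\sum_{(\alpha,\beta)\ne(0,0)}8^{-\alpha-\beta}=\frac{30}{49}<1.
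$$

*Step 3. We combine the scales.* Let $Z_0\subset Z$ be finite and nonempty. Choose $r_0>0$ so that distinct points of $Z_0$ are at least $r_0$ apart. Put

$$
r_i=2^ir_0,\qquad \Omega_i(s)=\prod_{l\ge i}\omega_s(r_l).
$$

Each point of $A(v_s)\setminus\{u_s\}$ or $B(u_s)\setminus\{v_s\}$ is counted in (12) for at most $M=\lceil\log_2(8/\eta)\rceil$ of the scales $r_l$. So only finitely many factors differ from $1$, and with $c=(J+3)M$ we have

$$
\Omega_0(s)\ge\Big(g^{\#A(v_s)-1}h^{\#B(u_s)-1}\Big)^{-c}.\tag{17}
$$

Suppose that $Z_i$ has been defined and that its distinct points are at least $r_i$ apart. Among the points of $Z_i$ not yet removed, choose $t$ with the largest $\Omega_{i+1}(t)$. Remove the set $W_t$ of all remaining points at distance less than $2r_i$ from $t$, including $t$ itself. Repeat until no point remains, and let $Z_{i+1}$ be the set of chosen points.

Distinct points of $Z_{i+1}$ are at least $r_{i+1}$ apart, and each $W_t$ is an $r_i$-cluster. By (16) and the choice of $t$,

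$$
\sum_{s\in W_t}\Omega_i(s)=\sum_{s\in W_t}\omega_s(r_i)\,\Omega_{i+1}(s)\le\Omega_{i+1}(t).
$$

Thus $\sum_{s\in Z_i}\Omega_i(s)$ is nondecreasing in $i$. For large $i$, the set $Z_i$ is a singleton and the sum is at most $1$. Hence $\sum_{s\in Z_0}\Omega_0(s)\le1$. Since $Z_0$ was arbitrary, (17) and Lemma 7 give (11). $\square$

**Theorem 13.** *Let $0<\lambda<1$. There is $c=c(\lambda)$ such that, for all $p\ge q\ge1$,*

$$
\begin{aligned}
2^{p+q-2}&\le N_\lambda(p,q)\le2^{c(p+q-2)} &&\text{if }\lambda<1/2,\\
\max\{2^{p+q-2},\,q!\}&\le N_\lambda(p,q)\le\big(2^{p-1}q^{q-1}\big)^c &&\text{if }1/2\le\lambda<1/\sqrt2,\\
p!\,q!&\le N_\lambda(p,q)\le\big(p^{p-1}q^{q-1}\big)^c &&\text{if }1/\sqrt2\le\lambda<1.
\end{aligned}
$$

*In particular, (1) holds for $p\ge2$.*

*Proof.* The lower bounds are in Theorem 10. For the upper bounds, apply cases (a), (b) and (c) of Theorem 12, respectively. Take $h=\max\{q,2\}$ in (b) and (c), and $g=\max\{p,2\}$ in (c). Every term of (11) is at least $(g^{p-1}h^{q-1})^{-c}$, which bounds the number of terms. Finally, (1) follows by taking logarithms and using $n!\ge n^{n/2}$. $\square$

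**Remark 14.**

(i) For $p=q=1$, Theorem 13 gives the uniqueness in [6, Theorem 12]. No bound is possible at $\lambda=1$: if $A$ and $B$ are the identity, then $Z$ is the diagonal of $H\times H$.

(ii) The number $N_\lambda(p,1)$ is the largest number of fixed points of a $\lambda$-Lipschitz mapping $\Phi$ with at most $p$ values on a Hilbert space. To see this, take $\Phi=A\circ B$ in one direction. In the other, take $A(v)=\Phi(v/\kappa)$ and $B(u)=\{\kappa u\}$. So for Nadler contractions on Hilbert spaces the maximum is exactly $2^{p-1}$ when $\lambda<1/3$. It is $e^{\Theta(p)}$ when $\lambda<1/\sqrt2$, and $e^{\Theta(p\log p)}$ when $1/\sqrt2\le\lambda<1$.

(iii) The examples in Theorem 10 have dimension at most $2p$, and factorial growth requires unbounded dimension. Indeed, if $\dim H=d$, a comparison of volumes shows that an $r$-cluster has at most $9^{2d}\le2^{7d}$ points. Step 2 then holds for every $\lambda<1$ with $g=h=2$, $\eta=(1-\lambda)/30$, and $7d$ in place of $J+3$. Step 3 bounds the number of solutions by $2^{c(\lambda)\,d\,(p+q-2)}$.

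(iv) We have not determined the best constants in (1). Nor have we determined the largest $\lambda_0$ such that $N_\lambda(p,q)=2^{p+q-2}$ for all $p,q$ and all $\lambda<\lambda_0$. Theorem 11 gives $1/16\le\lambda_0\le1/3$.
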